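# Sharp convergence conditions for under-relaxed asynchronous two-stage methods with overlap

Claude

*Autonomous unpublished manuscript*

**Summary.** The asynchronous two-stage multisplitting method of Bai, Migallón, Penadés and Szyld for $Ax=\Phi(x)$ converges under an $H$-matrix condition, whatever weights are given to the overlapping variables. We determine how far this condition can be weakened for a fixed number of processors. The inner iteration is Jacobi with relaxation parameter $\omega\le 1$ and, as in their model, old vectors may be read in any order. Suppose that no two variables have the same weights. Then, even with two processors, whenever the condition fails strictly there is an affine $\Phi$ in the prescribed class for which the method has divergent runs for all small $\omega$. For fixed $\omega$, a smallness condition in the Euclidean norm suffices. When each variable is shared by at most $\mu\ge2$ processors, its worst-case threshold over all dimensions and weights is asymptotic to $c\,\omega^{(\mu-1)/4}$ as $\omega\to0$. The constant $c$ is explicit, and symmetric positive definite linear systems show that it is sharp.

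*Mathematics Subject Classification (2020):* 65H10, 65F10, 65Y05

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ have a nonsingular diagonal part $D$, and let $\Phi:\mathbb R^n\to\mathbb R^n$. We study the asynchronous solution of the mildly nonlinear system

$$Ax=\Phi(x)\tag{1}$$

by $L\ge2$ processors whose sets of unknowns overlap. Processor $\ell$ has an outer splitting $A=B_\ell-C_\ell$, an inner splitting $B_\ell=M_\ell-N_\ell$, and a nonnegative diagonal weighting matrix $E_\ell$, where $\sum_\ell E_\ell=I$; see [15]. From a vector $x$ it computes $G_{\ell,q}(x)=y_q$ by

$$y_0=x,\qquad M_\ell y_j=N_\ell y_{j-1}+C_\ell x+\Phi(x),\quad j=1,\dots,q.\tag{2}$$

The following method is Algorithm 3 of Bai, Migallón, Penadés and Szyld [3].

**Algorithm 1.** Set $x_0^{(\ell)}=x_0$ for all $\ell$. For $i=1,2,\dots$, set

$$x_i^{(\ell)}=\begin{cases}G_{\ell,q(\ell,i)}\Big(\sum_{k=1}^LE_kx^{(k)}_{r(k,i)}\Big)&\text{if }\ell\in J_i,\\[2pt] x_{i-1}^{(\ell)}&\text{otherwise.}\end{cases}$$

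Here $q(\ell,i)\ge1$. The sets $J_i\subseteq\{1,\dots,L\}$ and the indices $r(k,i)$ form a *schedule*, with *delays* $i-r(k,i)$. As in [3, (21)–(23)], a schedule is *admissible* if $0\le r(k,i)<i$, if $r(k,i)\to\infty$ for each $k$, and if each $\ell$ belongs to infinitely many $J_i$. These conditions allow old vectors to be read in any order.

Suppose that $\Phi$ is *$P$-bounded*, i.e., $|\Phi(x)-\Phi(y)|\le P|x-y|$ for all $x,y$, where $P$ is a nonnegative matrix. Theorem 4.3 of [3] gives convergence for $H$-compatible splittings and all admissible schedules when

$$\rho(W)<1,\qquad W=|D|^{-1}(|A-D|+P).\tag{3}$$

Neither the number of processors nor the weights appear in (3).

Chazan and Miranker [7] proved that a condition of this kind is necessary for linear iterations in which every component can be delayed separately; see also [17], [18]. Algorithm 1 has only $L$ delays at each step, however large $n$ is, so their theorem does not apply. Indeed, if $E_\ell=I/L$ and all processors apply the same affine map, synchronous convergence already implies asynchronous convergence. The analyses of overlap in [2], [10] give sufficient conditions based on maximum norms; see the survey [11], and [8] for relaxed iterations. Analyses in Euclidean or energy norms usually bound the delays, and often randomize the updates [5, Ch. 7], [1], [6]. In that setting under-relaxation is the standard way to restore convergence.

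One might therefore expect (3) to be far too strong for a few processors and a small relaxation parameter. We show that with overlap this is false. Our inner iteration is the relaxed Jacobi method,

$$M_\ell=\omega^{-1}D,\qquad N_\ell=M_\ell-B_\ell,\qquad 0<\omega\le1 .\tag{4}$$

With one inner step, every processor then applies the same map

$$G(x)=x-\omega D^{-1}(Ax-\Phi(x)),\tag{5}$$

so the synchronous method does not depend on the weights at all.

Our first result, Theorem 3.1, is a converse to [3, Theorem 4.3] for each individual pair $A,P$. Suppose that no two variables have the same weights; much less is needed for sparse problems. If $\rho(W)>1$, there is a $P$-bounded affine $\Phi$ such that, for every small $\omega$, Algorithm 1 with (4) has an unbounded run with delays $O(1/\omega)$. Thus two processors with graded weights are subject to the same barrier as $n$ independent processors.

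Our second result quantifies what can be gained for a given $\omega$. Let $D=I$, let $\operatorname{Lip}(\Phi)$ be the Euclidean Lipschitz constant of $\Phi$, and put

$$\gamma=\max_\ell\big(\|I-B_\ell\|_2+\|C_\ell\|_2\big)+\operatorname{Lip}(\Phi).\tag{6}$$

For $B_\ell=I$ or $B_\ell=A$, this is $\|I-A\|_2+\operatorname{Lip}(\Phi)$. Let $\mathcal F$ be a family of $f$ distinct subsets of $\{1,\dots,L\}$, each of size $\mu\ge2$. The weights have *pattern* $\mathcal F$ if, for each variable, the processors giving it positive weight all lie in one member of $\mathcal F$. A chain of strips, for example, has $\mu=2$ and $f=L-1$.

Consider the largest bound on $\gamma$ that guarantees convergence of Algorithm 1 with (4), for all $n$, all weights of pattern $\mathcal F$, all $q(\ell,i)$ and all admissible schedules. We prove that, as $\omega\to0$, this bound is asymptotic to

$$\gamma_0(\omega)=\frac{(4\pi\omega)^{(\mu-1)/4}}{\sqrt{f\,v_\mu}\;\Gamma\big(\frac{\mu+3}4\big)},\qquad v_\mu=\frac{\pi^{\mu/2}}{\Gamma(\mu/2)}.\tag{7}$$

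For two processors, $\gamma_0(\omega)\approx1.172\,\omega^{1/4}$. Without overlap, $\gamma<L^{-1/2}$ suffices for every $\omega\in(0,1]$.

Section 2 collects the tools for constructing schedules, and Sect. 3 proves the converse theorem. Section 4 proves convergence under the Euclidean condition and gives an example of order six. Section 5 shows that (7) is sharp.

## 2. Preliminaries

Absolute values of, and inequalities between, vectors and matrices are entrywise. The comparison matrix of $A$ is $\langle A\rangle=|D|-|A-D|$. We call $A$ an $H$-matrix if $\langle A\rangle$ is a nonsingular $M$-matrix, and we call a splitting $A=B-C$ $H$-compatible if $\langle A\rangle=\langle B\rangle-|C|$.

The hypothesis stated in [3] is that $A$ is an $H$-matrix and $\rho(\langle A\rangle^{-1}P)<1$. It is equivalent to (3), since both say that $\langle A\rangle-P$ is a nonsingular $M$-matrix [4]. The splitting (4) is $H$-compatible whenever $B_\ell$ has diagonal part $D$.

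The *weight vector* of variable $j$ is the probability vector $p_j=((E_1)_{jj},\dots,(E_L)_{jj})$. For a word $w=(w_1,\dots,w_t)$ in the letters $1,\dots,L$, write $|w|=t$ and $E_w=E_{w_1}\cdots E_{w_t}$, and let $\hat w\in\mathbb R^L$ be its vector of letter frequencies. For a probability vector $p$, let $p(w)$ be the probability of $w$ when its letters are drawn independently from $p$. The $j$th diagonal entry of $E_w$ is then $p_j(w)$.

We use three published results.

**Lemma 2.1.** *(a)* [12] *For $\xi>0$, the words of length $t$ with $\|\hat w-p\|_\infty\ge\xi$ have total probability at most $2Le^{-2t\xi^2}$ under $p$.*

*(b)* [19, Theorems 1 and 2, with $\lambda=1$] *For an alphabet of $\mu\ge2$ letters, let*

$$S_\mu(t)=\inf_Q\ \sup_p\sum_{|w|=t}\frac{p(w)^2}{Q(w)},$$

*where $Q$ ranges over the probability distributions on words of length $t$, and $0/0=0$. Then $S_\mu(t)\sim v_\mu\,(t/4\pi)^{(\mu-1)/2}$ as $t\to\infty$.*

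*(c)* [14] *A $1$-Lipschitz function on the unit sphere of $\mathbb R^N$ differs from its mean by more than $\xi$ with probability at most $c_1e^{-c_2N\xi^2}$, where $c_1,c_2>0$ are absolute constants.*

In the rest of this section, $\Phi$ is affine, (4) holds, and $q(\ell,i)=1$. We write (5) as

$$G(x)=Tx+g,\qquad T=(1-\omega)I+\omega K .$$

We take $J_i=\{1,\dots,L\}$ for all $i$. All processors then hold the same vector $x_i$, and Algorithm 1 becomes

$$x_i=\sum_{k=1}^LTE_k\,x_{r(k,i)}+g.\tag{8}$$

**Definition 2.2.** A finite indexed family $\mathcal X=(X_a)$ of $n\times n$ matrices is *realizable in $s$ steps* if there is a vector $g_{\mathcal X}$ with the following property. For any choice of earlier iterates $v_a$, one can produce the iterate $\sum_aX_av_a+g_{\mathcal X}$ by at most $s$ further steps (8), reading only the $v_a$ and iterates produced in these steps.

The family $\mathcal T=(TE_k)_{k=1}^L$ is realizable in one step. Two operations preserve realizability.

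The first is the *product* $\mathcal X\mathcal Y=(X_aY_{a'})_{a,a'}$. If $\mathcal X$ and $\mathcal Y$ need $s$ and $s'$ steps, their product needs at most $s+|\mathcal X|s'$: realize $\mathcal Y$ once for each $a$, and then realize $\mathcal X$.

The second is *merging*, which replaces some members by their sum. It amounts to giving these members the same $v_a$, and costs no further steps. We regard a single matrix as a family with one member. Since $T$ arises from $\mathcal T$ by merging, $T^t$ is realizable in $t$ steps.

To measure families, divide $z\in\mathbb R^n$ into blocks $z_1,\dots,z_m$ so that the variables in each block have the same weight vector. Fix a nonzero $\phi\ge0$ in $\mathbb R^m$, and define the seminorm

$$h(z)=\sum_{j=1}^m\phi_j\|z_j\|_2 .$$

Let $\lambda(\mathcal X)$ and $\|\mathcal X\|_h$ be the best constants in

$$\lambda(\mathcal X)\,h(z)\le\sum_ah(X_az)\le\|\mathcal X\|_h\,h(z),\qquad z\in\mathbb R^n .$$

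Under products, $\lambda$ is supermultiplicative and $\|\cdot\|_h$ is submultiplicative. Merging increases neither. Families with the same index set are added memberwise, and

$$\lambda(\mathcal X)\ge\lambda(\mathcal Y)-\|\mathcal X-\mathcal Y\|_h .$$

Sums of norms over all products are familiar from the theory of the $1$-norm joint spectral radius; see [16].

For any finite set of vectors $u_a$, there are signs $\epsilon_a=\pm1$ such that

$$h\Big(\sum_a\epsilon_au_a\Big)\ge\frac1n\sum_ah(u_a).\tag{9}$$

To see this, bound each Euclidean block norm on the right by the sum of the absolute values of its entries. Select the coordinate that contributes most to the resulting sum, and let $\epsilon_a$ be the sign of $u_a$ in that coordinate.

**Lemma 2.3.** *Let $\mathcal X$ be realizable in $s$ steps, with $\lambda(\mathcal X)\ge1+\varepsilon$ for some $\varepsilon>0$. If $h(G(x_0)-x_0)>0$, there is an admissible schedule for which the iterates are unbounded. Its delays are at most $Cs$, where $C$ depends only on $n$, $\varepsilon$ and $|\mathcal X|$.*

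*Proof.* Choose $k$ with $(1+\varepsilon)^k\ge2n$. The family $\mathcal Y=\mathcal X^k$ is realizable in $s'=s(1+|\mathcal X|+\dots+|\mathcal X|^{k-1})$ steps. Given two iterates $u,v$, use (9) to choose signs with

$$h\Big(\sum_a\epsilon_aY_a(u-v)\Big)\ge2h(u-v).$$

Realize $\mathcal Y$ with $v_a=u$ where $\epsilon_a=1$ and $v_a=v$ elsewhere, obtaining $u'$. Realize it again with $u$ and $v$ interchanged, obtaining $v'$. Then $u'-v'=\sum_a\epsilon_aY_a(u-v)$, so $h(u'-v')\ge2h(u-v)$.

Start from $u=x_1=G(x_0)$ and $v=x_0$, and repeat this round indefinitely. The iterates are unbounded. Each round has at most $2s'$ steps, and it reads only from itself and the preceding round. Hence the delays are at most $4s'$. □

Let $\mathcal E=(E_k)_{k=1}^L$, so that $\sum_kh(E_kz)=h(z)$. Suppose that $\|K\|_h\le\varrho$, where $\varrho\ge1$. Then $\mathcal T=\mathcal E+\omega(K-I)\mathcal E$, and the second term has norm at most $2\varrho\omega$. Put $\delta=t\omega$ and assume that $2\varrho\delta\le1$. Expanding the product, and using $e^x-1\le2x$ and $e^x-1-x\le x^2$ on $[0,1]$, we obtain

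$$\|\mathcal T^t-\mathcal E^t\|_h\le4\varrho\delta,\tag{10}$$

$$\Big\|\mathcal T^t-(1-\delta)\mathcal E^t-\omega\sum_{j=1}^t\mathcal E^{t-j}K\mathcal E^j\Big\|_h\le4\varrho^2\delta^2.\tag{11}$$

The next lemma is the mechanism behind both lower bounds. It says that a schedule can assemble a vector from different old iterates on different sets of variables, almost as though each set had its own processor. The underlying localization is that of the Bernstein polynomials. It also resembles the way repeated weak quantum measurements approach a projective measurement; cf. [13].

**Lemma 2.4.** *Let the blocks be partitioned into cells, such that weight vectors from different cells are at distance at least $\eta>0$ in the maximum norm. Let $\mathcal C=(\Pi_c)$ be the family of coordinate projections onto the cells. Suppose that $\|K\|_h\le\varrho$, $\varrho\ge1$, $t\ge1$ and $2\varrho t\omega\le1$. Then there is a family $\tilde{\mathcal C}$, obtained from $\mathcal T^t$ by merging and realizable in $L^t$ steps, with*

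$$\|\tilde{\mathcal C}-\mathcal C\|_h\le4\varrho t\omega+4Le^{-t\eta^2/2}.$$

*Proof.* Assign each word $w$ of length $t$ to a cell containing a weight vector nearest to $\hat w$. Merge the members of $\mathcal T^t$ accordingly to obtain $\tilde{\mathcal C}$, an empty sum being zero. Merge $\mathcal E^t$ in the same way to obtain $\mathcal C'$. By (10), $\|\tilde{\mathcal C}-\mathcal C'\|_h\le4\varrho t\omega$.

If $\|\hat w-p_j\|_\infty<\eta/2$, then $w$ is assigned to the cell of $j$. The members of $\mathcal C'$ are diagonal, and their $j$th entries form the distribution of the assigned cell under $p_j$. By Lemma 2.1(a), this distribution gives the wrong cells total mass at most $2Le^{-t\eta^2/2}$. Therefore $\|\mathcal C'-\mathcal C\|_h\le4Le^{-t\eta^2/2}$.

Finally, $\mathcal T^t$ needs at most $1+L+\dots+L^{t-1}\le L^t$ steps. □

## 3. Necessity of the $H$-matrix condition

We say that the weights *separate* $W$ if $p_j\ne p_k$ whenever two distinct columns $j,k$ of $I+W$ have nonzero entries in a common row. This holds for every $W$ if the diagonal entries of $E_1$ are distinct. If the rows and columns of $W$ have a bounded number of nonzero entries, a bounded number of distinct weight vectors suffices.

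**Theorem 3.1.** *Let $P\ge0$, and let $W$ be as in* (3)*, with $\varrho=\rho(W)>1$. Assume that the weights separate $W$, and that distinct weight vectors differ by at least $\eta>0$ in the maximum norm. Then there are a matrix $\tilde P$ with $|\tilde P|=P$ and a number $\omega_0=\omega_0(\varrho,\eta,L)>0$ with the following property.*

*Let $\Phi(x)=\tilde Px+b$ for any $b$, and let $\omega\le\omega_0$. Consider Algorithm 1 with any outer splittings, the inner splittings* (4)*, and $q(\ell,i)=1$. For every $x_0$ outside a proper affine subspace, there is an admissible schedule for which the iterates are unbounded. Its delays are at most $C/\omega$, where $C=C(n,\varrho,\eta,L)$. If $W$ is irreducible, this holds for every $x_0$ that does not solve* (1).

*Proof.* Choose the signs in $\tilde P$ so that $K=D^{-1}(D-A+\tilde P)$ has nonnegative diagonal and satisfies $|K|=W$. Let $\phi\ge0$ be a left Perron vector of $W$, and use blocks of size one. Then $h(z)=\phi^{\mathrm T}|z|$ and $\|K\|_h\le\varrho$. As cells, take the classes of variables with equal weight vectors.

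For $0\le\delta\le1$, the matrix $T_\delta=(1-\delta)I+\delta K$ satisfies $|T_\delta|=(1-\delta)I+\delta W$. Its columns belonging to any one cell have disjoint supports. Hence $|T_\delta\Pi_cz|=|T_\delta|\,|\Pi_cz|$, and

$$\sum_ch(T_\delta\Pi_cz)=\big(1+\delta(\varrho-1)\big)h(z).\tag{12}$$

Put

$$\delta_0=\frac{\varrho-1}{8\varrho^2},\qquad\varepsilon=\frac{\delta_0(\varrho-1)}{12}.$$

Choose $t_0$ with $4Le^{-t_0\eta^2/2}\le\varepsilon/2$, and set $\omega_0=\min\{\delta_0/2,\ \varepsilon/(8\varrho t_0)\}$.

For $\omega\le\omega_0$, let $t_1=\lfloor\delta_0/\omega\rfloor$ and $\delta=t_1\omega$, so that $\delta_0/2\le\delta\le\delta_0$. Merging all members in (11) gives

$$\|T^{t_1}-T_\delta\|_h\le4\varrho^2\delta^2\le\delta(\varrho-1)/2 .$$

With (12), this yields $\lambda(T^{t_1}\mathcal C)\ge1+3\varepsilon$. Lemma 2.4 with $t=t_0$ gives $\|\tilde{\mathcal C}-\mathcal C\|_h\le\varepsilon$. Since $\|T^{t_1}\|_h\le e^{2\varrho\delta}\le2$, we conclude that

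$$\lambda(T^{t_1}\tilde{\mathcal C})\ge1+\varepsilon.\tag{13}$$

This family has at most $n$ members and is realizable in $t_1+L^{t_0}$ steps. Lemma 2.3 therefore supplies the required schedule whenever $h(G(x_0)-x_0)>0$.

The remaining vectors $x_0$ form an affine subspace, possibly empty. If it were all of $\mathbb R^n$, the rows of $K$ indexed by the support of $\phi$ would be those of $I$. This would give $\phi^{\mathrm T}W=\phi^{\mathrm T}$, contrary to $\varrho>1$. If $W$ is irreducible, then $\phi>0$, and the subspace consists of the solutions of (1). □

For $P=0$, the theorem concerns the given linear system $Ax=b$ itself. Combining it with [3, Theorem 4.3] gives the following characterization.

**Corollary 3.2.** *Let the outer splittings be $H$-compatible, with each $B_\ell$ having diagonal part $D$. Assume that the weights separate $W$ and that $\rho(W)\ne1$. Then Algorithm 1 with* (4) *converges for all $\omega\in(0,1]$, all $P$-bounded $\Phi$, all $x_0$, all $q(\ell,i)\ge1$ and all admissible schedules if and only if $A$ is an $H$-matrix and $\rho(\langle A\rangle^{-1}P)<1$.*

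In the schedules above, a processor may read an outdated vector of its own. For positive weights, divergence does not depend on this freedom.

**Proposition 3.3.** *In Theorem 3.1, assume also that $W$ is irreducible and that every $E_\ell$ is nonsingular. Then, for all sufficiently small $\omega$ and every $x_0$ not solving* (1)*, the iterates are unbounded for some admissible schedule in which each $J_i$ consists of one processor $\ell$, and $r(\ell,i)=i-1$.*

*Proof.* Here $h$ is a norm. The family in (13) arises by merging from a power of $\mathcal T$, so $\sup_t\lambda(\mathcal T^t)=\infty$. For small $\omega$, the matrix $T$ is nonsingular and $\|TE_k\|_h<1$ for all $k$.

Call $U=(u_1,\dots,u_L)$ *stored* if each $u_k$ is an earlier vector of processor $k$. Activate processor $k$ repeatedly, letting it read its own latest vector and the vectors $u_l$, $l\ne k$. Whatever its starting value, its vector tends to

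$$Y_k(U)=(I-TE_k)^{-1}\Big(T\sum_{l\ne k}E_lu_l+g\Big).$$

The map $(u_k)_k\mapsto(\sum_{l\ne k}E_lu_l)_k$ is invertible because $L\ge2$. Hence there is $c>0$ such that

$$\sum_kh\big(TE_k(Y_k(U)-Y_k(V))\big)\ge c\,d(U,V),\qquad d(U,V)=\max_kh(u_k-v_k).$$

Fix $t$ with $c\,\lambda(\mathcal T^t)\ge3n$.

Given stored $U\ne V$, define tasks recursively. A task of depth $0$ for processor $k$ is a run of the kind just described, which approximates either $Y_k(U)$ or $Y_k(V)$. A task of depth $j+1$ for $k$ consists of a task of depth $j$ for each other processor, then a task of depth $j$ for $k$, and finally one activation of $k$ that reads these $L$ results. In every activation, the processor reads its own latest vector.

Write $\mathcal T^t=(T_w)$. Apart from a constant vector and an error that can be made arbitrarily small, a task of depth $t+1$ produces

$$\sum_{|w|=t}\ \sum_kT_w\,TE_k\,Y_k(U_{w,k}),$$

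where each $U_{w,k}\in\{U,V\}$ can be chosen freely. By (9), some choice and its opposite give results at distance at least $2d(U,V)$. Let every processor carry out both tasks. This produces stored $U',V'$ with $d(U',V')\ge2d(U,V)$.

Begin by activating each processor once on the initial vectors. This gives $U=(G(x_0),\dots,G(x_0))$ and $V=(x_0,\dots,x_0)$. Then repeat the construction. Every round is finite, activates all processors, and reads only from itself and the preceding round. The schedule is therefore admissible. □

## 4. Convergence under a Euclidean condition

For fixed $\omega$, a schedule can distinguish weight vectors only with limited resolution. We measure this by

$$s_t(y)=\sum_{|w|=t}\|E_wy\|_2,\qquad\sigma_t=\max_{\|y\|_2=1}s_t(y),\qquad\sigma(\omega)=\sum_{t\ge1}\omega(1-\omega)^{t-1}\sigma_t .$$

Here $s_0(y)=\|y\|_2$. By the triangle inequality, $s_{t+1}(y)=\sum_ks_t(E_ky)\ge s_t(y)$. Also $s_t(y)\le\|y\|_1$. Thus $1\le\sigma(\omega)\le\sqrt n$.

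**Theorem 4.1.** *Let $D=I$, let the inner splittings be* (4)*, and let $\gamma$ be given by* (6)*. If $\gamma\,\sigma(\omega)<1$, then* (1) *has a unique solution $x_\star$, and the iterates of Algorithm 1 satisfy $x_i^{(\ell)}\to x_\star$ for every $\ell$. This holds for all $x_0$, all $q(\ell,i)\ge1$ and all admissible schedules.*

*Proof.* Write $\sigma=\sigma(\omega)$ and $\theta=\gamma\sigma$. Since $\gamma<1$, the map $x\mapsto(I-A)x+\Phi(x)$ is a contraction. This gives the unique solution $x_\star$.

The errors $e_j=y_j-x_\star$ in (2) satisfy

$$e_j=(1-\omega)e_{j-1}+\omega\big[(I-B_\ell)e_{j-1}+C_\ell e_0+\Phi(y_0)-\Phi(x_\star)\big].$$

By induction, $\|e_j\|_2\le\|e_0\|_2$, and the bracket has norm at most $\gamma\|e_0\|_2$. For $q\ge1$ it follows that

$$e_q=\alpha e_0+(1-\alpha)u,\qquad\alpha=(1-\omega)^q\le1-\omega,\qquad\|u\|_2\le\gamma\|e_0\|_2.\tag{14}$$

Define the norms

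$$\psi(y)=\sum_{t\ge0}\omega(1-\omega)^ts_t(y),\qquad\psi^+(y)=\sum_k\psi(E_ky)=\sum_{t\ge1}\omega(1-\omega)^{t-1}s_t(y).$$

They satisfy

$$\|y\|_2\le\psi(y)\le\psi^+(y)\le\sigma\|y\|_2,\qquad\psi(y)=\omega\|y\|_2+(1-\omega)\psi^+(y).$$

Let $\|\cdot\|_*$ be the norm dual to $\psi$. Suppose that the $L$ vectors read in some step have errors $e^{(k)}$ with $\|e^{(k)}\|_*\le\beta$. Then $e_0=\sum_kE_ke^{(k)}$ satisfies $y^{\mathrm T}e_0\le\beta\psi^+(y)$ for all $y$. In particular, $\|e_0\|_2\le\beta\sigma$. By (14),

$$\begin{aligned}y^{\mathrm T}e_q&\le\beta\big(\alpha\psi^+(y)+(1-\alpha)\theta\|y\|_2\big)\\&\le\beta\big((1-\omega)\psi^+(y)+\omega\theta\|y\|_2\big)\\&=\beta\big(\psi(y)-\omega(1-\theta)\|y\|_2\big)\le c\,\beta\,\psi(y),\end{aligned}$$

where $c=1-\omega(1-\theta)/\sigma<1$. The second inequality holds because the preceding expression increases with $\alpha$. Thus $\|e_q\|_*\le c\beta$.

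The conclusion now follows in the usual way; cf. [3, Lemma 4.1]. All errors are bounded in $\|\cdot\|_*$ by $\beta_0=\|x_0-x_\star\|_*$. Suppose that all errors from some index on are bounded by $c^j\beta_0$. By admissibility, eventually only such vectors are read, and every processor is updated after that time. From then on, all errors are bounded by $c^{j+1}\beta_0$. □

**Corollary 4.2.** *Let $D=I$, and let the inner splittings be* (4)*. The conclusion of Theorem 4.1 holds in each of the following cases.*

*(a) There are at most $n_E$ distinct weight vectors, $\gamma<n_E^{-1/2}$, and $\omega\in(0,1]$ is arbitrary.*

*(b) The weights have pattern $\mathcal F$, $\gamma\le\theta\gamma_0(\omega)$ for some $\theta<1$, and $\omega$ is below a positive bound depending only on $\theta$ and $\mu$.*

*Proof.* Let $Q$ be any probability distribution on words of length $t$. The Cauchy–Schwarz inequality gives $s_t(y)^2\le\sum_w\|E_wy\|_2^2/Q(w)$, and so

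$$\sigma_t^2\le\max_j\sum_{|w|=t}\frac{p_j(w)^2}{Q(w)}.$$

In case (a), let $Q$ be the average of the distinct distributions $w\mapsto p_j(w)$. Then $Q(w)\ge p_j(w)/n_E$, and hence $\sigma_t^2\le n_E$.

In case (b), choose for each $F\in\mathcal F$ a distribution on words over $F$ that nearly attains $S_\mu(t)$, and let $Q$ be their average. This gives $\sigma_t^2\le fS_\mu(t)$. For $a>0$,

$$\sum_{t\ge1}\omega(1-\omega)^{t-1}(t\omega)^a\longrightarrow\int_0^\infty e^{-\tau}\tau^a\,d\tau=\Gamma(1+a)\qquad(\omega\to0).$$

Taking $a=(\mu-1)/4$ and using Lemma 2.1(b), we obtain $\sigma(\omega)\le(1+o(1))/\gamma_0(\omega)$, where the $o(1)$ term depends only on $\omega$ and $\mu$. □

These conditions do not involve $n$. They therefore cover systems for which $\rho(W)$ is arbitrarily large.

**Example 4.3.** Let $L=2$, $\Phi(x)=b$, $B_\ell=I$ and $A=I-K$, where

$$K=\frac14\begin{pmatrix}0&1&1&1&1&1\\1&0&1&-1&-1&1\\1&1&0&1&-1&-1\\1&-1&1&0&1&-1\\1&-1&-1&1&0&1\\1&1&-1&-1&1&0\end{pmatrix}.$$

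Since $K^2=\frac5{16}I$, the matrix $A$ is positive definite and $\gamma<1/\sqrt3$. On the other hand, $\rho(W)=5/4$. Compare the two choices

$$E_1=\operatorname{diag}\big(1,\tfrac12,\tfrac12,\tfrac12,\tfrac12,0\big)\qquad\text{and}\qquad E_1=\operatorname{diag}\big(1,\tfrac45,\tfrac35,\tfrac25,\tfrac15,0\big),$$

with $E_2=I-E_1$. They have the same overlap and give the same synchronous method. With the first choice, Algorithm 1 with (4) converges for every $\omega\in(0,1]$ and every admissible schedule, by Corollary 4.2(a). With the second, Theorem 3.1 gives a divergent run from every $x_0\ne x_\star$ once $\omega$ is small.

A small $\omega$ can also arise without any damping. Let $B$ be the five-point Dirichlet Laplacian, and let $B=M-N$ be its symmetric Gauss–Seidel splitting. Apply Algorithm 1 to a linear system with matrix $(I-K)\otimes B$, taking $B_\ell=I\otimes B$, $M_\ell=I\otimes M$ and the weights $E_\ell\otimes I$.

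The matrix $M^{-1}B$ is diagonalizable with eigenvalues in $(0,1]$, and its smallest eigenvalue tends to zero with the mesh width. If $M^{-1}Bv=\omega v$, the error iteration on $\mathbb R^6\otimes v$ is exactly that of Example 4.3 with parameter $\omega$. Hence the first choice of weights gives convergence on every mesh, while the second admits divergent runs on every sufficiently fine mesh.

## 5. Sharpness of the Euclidean condition

Fix the pattern $\mathcal F$, and put $\kappa=\mu-1$. In this section all $\phi_j$ equal $1$, so that $\|z\|_2\le h(z)\le\sqrt m\,\|z\|_2$.

The construction alternates two effects. Repeated weighting splits a vector into pieces, each concentrated on a few blocks. The matrix $K$ then spreads each piece over all the blocks. We treat these effects in two lemmas.

For $F\in\mathcal F$, let $\Delta_F$ be the set of probability vectors with support exactly $F$. Let $dp$ denote Lebesgue measure in $\kappa$ of its coordinates, and put

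$$\chi(p)=\prod_{k\in F}p_k^{-1/2}.$$

The measure $\chi(p)\,dp$ has total mass $v_\mu$. After normalization it is Jeffreys' prior, which is also the prior used in [19] for the lower bound on $S_\mu(t)$.

Fix a diffeomorphism $\Psi_F:(0,1)^\kappa\to\Delta_F$ that carries Lebesgue measure to $\chi(p)\,dp/v_\mu$. One is obtained by representing this Dirichlet distribution through independent beta variables and inverting their distribution functions. For $\mu=2$ it is the familiar partition of unity $\Psi_F(u)=(\sin^2\frac{\pi u}2,\cos^2\frac{\pi u}2)$.

Given a closed cube $\mathcal Q\subset(0,1)^\kappa$ and a number $\Lambda\ge1$, put

$$Z=\lceil\Lambda/\sqrt\omega\,\rceil,\qquad m_0=fZ^\kappa .$$

The *nodes* are the points $\Psi_F(u)$ with $F\in\mathcal F$ and $u\in\mathcal Q\cap Z^{-1}\mathbb Z^\kappa$. There are at most $m_0$ of them. Select some nodes $p_1,\dots,p_m$, and attach to each a block of variables with that weight vector. For $|w|=t$, let $E_w^\circ$ be obtained from $E_w$ by setting to zero the blocks with $\|p_j-\hat w\|_\infty>\sqrt{\Lambda/t}$.

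**Lemma 5.1.** *Fix $\mathcal Q$, $\varepsilon\in(0,1)$ and $0<\tau_0<\tau_1$. For every sufficiently large $\Lambda$ there is an integer $s$ such that the following hold for all sufficiently small $\omega$, all $t$ with $\tau_0\le t\omega\le\tau_1$, and any selection of nodes.*

*(a) Each $E_w^\circ$ with $|w|=t$ has at most $s$ nonzero blocks.*

*(b) For all $z$, $\ \sum_{|w|=t}h((E_w-E_w^\circ)z)\le2Le^{-2\Lambda}h(z)$.*

*(c) If the nonzero blocks of $z$ belong to nodes in a single $\Delta_F$, then*

$$\sum_{|w|=t}\|E_w^\circ z\|_2\ge(1-\varepsilon)\Big(\frac{fv_\mu}{m_0}\Big)^{1/2}\Big(\frac t{4\pi}\Big)^{\kappa/4}h(z).$$

*Proof.* The map $\Psi_F^{-1}$ is Lipschitz on $\Psi_F(\mathcal Q)$, and $Z\sqrt{\Lambda/t}$ is bounded independently of $\omega$. This proves (a). Part (b) is Lemma 2.1(a).

For (c), only words over $F$ and nodes in $\Delta_F$ matter. Let $\nu$ range over the vectors of letter counts of these words, and let $\beta_j(\nu)$ be the multinomial probability of $\nu$ under $p_j$. Write $j\sim\nu$ if $\|p_j-\nu/t\|_\infty\le\sqrt{\Lambda/t}$, and put $H(\nu)^2=\sum_{j\sim\nu}\beta_j(\nu)^2$. By the Cauchy–Schwarz inequality,

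$$\sum_w\|E_w^\circ z\|_2=\sum_\nu\Big(\sum_{j\sim\nu}\beta_j(\nu)^2\|z_j\|_2^2\Big)^{1/2}\ge\sum_j\|z_j\|_2\sum_{\nu\sim j}\frac{\beta_j(\nu)^2}{H(\nu)}.\tag{15}$$

On the hyperplane $\sum_{k\in F}u_k=0$, define $I_p(u)=\sum_{k\in F}u_k^2/p_k$. In $\kappa$ coordinates this quadratic form has determinant $\chi(p)^2$, so

$$\int e^{-I_p(u)}\,du=\pi^{\kappa/2}/\chi(p).\tag{16}$$

For fixed $\Lambda$ and $\omega\to0$, Stirling's formula gives

$$\beta_j(\nu)^2=(1+o(1))\,(2\pi t)^{-\kappa}\chi(p)^2\exp\big(-tI_p(\nu/t-p_j)\big).\tag{17}$$

This holds uniformly for $j\sim\nu$, with either $p=p_j$ or $p=\nu/t$, because the nodes lie in a fixed compact subset of $\Delta_F$.

First fix $j$, and take $p=p_j$. The points $\sqrt t(\nu/t-p_j)$ lie on a translated lattice of spacing $t^{-1/2}$. Summing (17) over $\nu\sim j$ therefore produces a Riemann sum for the part of (16) with $\|u\|_\infty\le\sqrt\Lambda$. If $\Lambda$ is large and then $\omega$ is small, we obtain, uniformly in $j$,

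$$\sum_{\nu\sim j}\beta_j(\nu)^2\ge(1-\varepsilon/2)\,(4\pi t)^{-\kappa/2}\chi(p_j).\tag{18}$$

Next fix $\nu$, and take $p=\nu/t$. To each node $p_j=\Psi_F(u_j)$ with $j\sim\nu$, attach the set $\Psi_F(u_j+[0,1/Z)^\kappa)$. These sets are disjoint, and each has Lebesgue measure $(1+o(1))v_\mu Z^{-\kappa}/\chi(p)$. Their diameters are at most $C/(\Lambda\sqrt t)$. Hence the function $p'\mapsto tI_p(p-p')$ varies by at most $C'\Lambda^{-1/2}$ on each of them. Here $C$ and $C'$ are independent of $\Lambda$ and $\omega$. Comparison with (16) gives

$$\sum_{j\sim\nu}e^{-tI_p(p-p_j)}\le(1+o(1))\,e^{C'/\sqrt\Lambda}\,\frac{Z^\kappa}{v_\mu}\Big(\frac\pi t\Big)^{\kappa/2}.$$

If $\Lambda$ is large and then $\omega$ is small, it follows from (17) that

$$H(\nu)\le(1+\varepsilon/2)\,\chi(p_j)\Big(\frac{Z^\kappa}{v_\mu}\Big)^{1/2}(4\pi t)^{-\kappa/4}\,t^{-\kappa/2}\qquad\text{whenever }j\sim\nu.\tag{19}$$

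Substituting (18) and (19) into (15) proves (c). □

The second lemma uses the standard argument for almost Euclidean subspaces from [9].

**Lemma 5.2.** *For each $\varepsilon\in(0,1)$ there is $d$ with the following property. For each $s$ and all sufficiently large $m$, there is a symmetric orthogonal matrix $\hat U$ on $(\mathbb R^{2d})^m$, with zero diagonal, such that*

$$h(\hat Uz)\ge(1-\varepsilon)\sqrt m\,\|z\|_2$$

*for every $z$ with at most $s$ nonzero blocks.*

*Proof.* We first work in $(\mathbb R^d)^m$, where $h/\sqrt m$ is $1$-Lipschitz. Let $\xi=(\xi_1,\dots,\xi_m)$ be a standard Gaussian vector. The mean of $h/\sqrt m$ on the unit sphere is

$$\sqrt m\,\frac{\mathbb E\|\xi_1\|_2}{\mathbb E\|\xi\|_2}\ge\frac{\mathbb E\|\xi_1\|_2}{\sqrt d}.$$

Choose $d$ so that the right side is at least $1-\varepsilon/3$.

The unit vectors with at most $s$ nonzero blocks have an $\varepsilon/3$-net of at most $m^s(1+6/\varepsilon)^{sd}$ points. Let $U$ be a uniformly distributed orthogonal matrix. By Lemma 2.1(c) and a union bound, for large $m$ there is a choice of $U$ such that $h(Uz)$ and $h(U^{\mathrm T}z)$ are both at least $(1-2\varepsilon/3)\sqrt m$ on the net. They are then at least $(1-\varepsilon)\sqrt m\,\|z\|_2$ for every $z$ with at most $s$ nonzero blocks.

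Now write a vector of $(\mathbb R^{2d})^m$ as $z=(z',z'')$, with blocks $z_j=(z_j',z_j'')$. Define $\hat U(z',z'')=(Uz'',U^{\mathrm T}z')$. This matrix is symmetric and orthogonal, and it has zero diagonal. By the triangle inequality in $\mathbb R^2$,

$$h(\hat Uz)\ge\big(h(Uz'')^2+h(U^{\mathrm T}z')^2\big)^{1/2}\ge(1-\varepsilon)\sqrt m\,\|z\|_2 .\qquad\square$$

**Theorem 5.3.** *Fix a pattern $\mathcal F$ with $\mu\ge2$, and let $\theta>1$. For every sufficiently small $\omega$, there are a dimension $n$, weights of pattern $\mathcal F$, and a symmetric positive definite matrix $A$ with unit diagonal such that*

$$\|I-A\|_2=\theta\gamma_0(\omega)$$

*and the following holds. Let $\Phi(x)=b$, and consider Algorithm 1 with any outer splittings, the inner splittings* (4)*, and $q(\ell,i)=1$. For every $x_0\ne A^{-1}b$, there is an admissible schedule with bounded delays for which the iterates are unbounded.*

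*Proof.* **Choice of constants.** Put

$$\Omega(\tau)=\frac{\theta\,\tau^{\kappa/4}}{\Gamma(1+\kappa/4)},$$

so that $\int_0^\infty e^{-\tau}\Omega(\tau)\,d\tau=\theta$. Choose $\varepsilon\in(0,1)$, $0<\tau_0<\tau_1$ and $\theta_1$ such that

$$(1-\varepsilon)^4\int_{\tau_0}^{\tau_1}e^{-\tau}\Omega(\tau)\,d\tau>\theta_1>1.\tag{20}$$

Choose an integer $k_0$ with $e^{-2\tau_1}\theta_1^{k_0}\ge3$, and put $\tau_2=k_0(\tau_1+1)$. Fix a cube $\mathcal Q$ of volume greater than $1-\varepsilon$.

Write $\gamma=\theta\gamma_0(\omega)$. Since $Z\sqrt\omega\le2\Lambda$, there is $C_0=C_0(\theta,\mu)\ge1$ such that

$$\gamma\sqrt{m_0}\le\varrho:=C_0\Lambda^{\kappa/2}.$$

Choose first $\Lambda$ large, and then $\zeta\in(0,1)$ small, so that Lemma 5.1 applies and

$$2L\varrho e^{-2\Lambda}+\varrho\sqrt\zeta\le\varepsilon(1-\varepsilon)^3\Omega(\tau_0),\qquad2\tau_2\varrho\sqrt\zeta\,e^{3\varrho\tau_2}\le1.\tag{21}$$

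Inside $\mathcal Q$, choose finitely many disjoint closed cubes, each of volume less than $\zeta$, with total volume greater than $1-\varepsilon$. Their images under the maps $\Psi_F$ are disjoint compact sets, and so they are separated by some $\eta>0$. None of these choices depends on $\omega$. From now on, $\omega$ is sufficiently small.

**The system.** Select the nodes lying in these images, and let each image define one cell. The number $m$ of selected nodes satisfies $(1-\varepsilon)m_0\le m\le m_0$, and each cell contains at most $\zeta m_0$ of them.

Since $m\to\infty$ as $\omega\to0$, Lemma 5.2 applies with the integer $s$ of Lemma 5.1. Give each node a block of $2d$ variables, and set

$$K=\gamma\hat U,\qquad A=I-K .$$

Then $A$ is symmetric with unit diagonal, and $\|I-A\|_2=\gamma<1$, so $A$ is positive definite. Comparing $h$ with the Euclidean norm gives

$$\|K\|_h\le\varrho,\qquad\|\Pi_cK\|_h\le\varrho\sqrt\zeta\quad\text{for every cell }c.\tag{22}$$

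We claim that, for $\tau_0\le t\omega\le\tau_1$ and all $z$,

$$\sum_c\sum_{|w|=t}h\big((I-\Pi_c)KE_w\Pi_cz\big)\ge(1-\varepsilon)^4\,\Omega(t\omega)\,h(z).\tag{23}$$

Indeed, let $u=E_w\Pi_cz$ and $u^\circ=E_w^\circ\Pi_cz$. By Lemma 5.1(a), Lemma 5.2 and (22),

$$h((I-\Pi_c)Ku)\ge(1-\varepsilon)\gamma\sqrt m\,\|u^\circ\|_2-\varrho\,h(u-u^\circ)-\varrho\sqrt\zeta\,h(u).$$

Sum over $w$ and $c$, and apply Lemma 5.1(b) and (c). By (7),

$$\gamma\sqrt{fv_\mu}\,(t/4\pi)^{\kappa/4}=\Omega(t\omega).$$

Since $\sqrt{m/m_0}\ge1-\varepsilon$, the sum is at least

$$\big[(1-\varepsilon)^3\Omega(t\omega)-2L\varrho e^{-2\Lambda}-\varrho\sqrt\zeta\,\big]h(z).$$

The first inequality in (21) now gives (23).

**A realizable family.** Put $t_0=\lceil\omega^{-1/4}\rceil$, $t_1=\lceil\omega^{-1/2}\rceil$ and $\delta=t_1\omega$. Lemma 2.4 with $t=t_0$ gives

$$\|\tilde{\mathcal C}-\mathcal C\|_h=O(\omega^{3/4})=o(\delta).$$

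The family $\tilde{\mathcal C}\,\mathcal T^{t_1}\tilde{\mathcal C}$ is indexed by triples $(c',w,c)$. For each pair $c'\ne c$, merge its members over $w$. Call the resulting realizable family $\mathcal X$. We compare it with the family $\mathcal Y$ on the same index set whose members are

$$(1-\delta)E_w\Pi_c\quad\text{for the index }(c,w,c),\qquad\qquad\delta\,\Pi_{c'}K\Pi_c\quad\text{for }c'\ne c.\tag{24}$$

In $\mathcal X$, replace $\tilde{\mathcal C}$ by $\mathcal C$, and replace $\mathcal T^{t_1}$ by its approximation in (11). Each replacement changes the family by $o(\delta)$ in $\|\cdot\|_h$.

After these replacements, the members with $c'\ne c$ are exactly those in (24), because $\Pi_{c'}E_w\Pi_c=0$ and $\sum_kE_k=I$. The members with $c'=c$ differ from those in (24) by the terms containing $\Pi_cK\Pi_c$. By (22), these terms form a family of norm at most $\delta\varrho\sqrt\zeta$. Consequently,

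$$\|\mathcal X-\mathcal Y\|_h\le2\delta\varrho\sqrt\zeta,\qquad\max\{\|\mathcal X\|_h,\|\mathcal Y\|_h\}\le1+3\delta\varrho .$$

A telescoping sum and the second inequality in (21) yield

$$\|\mathcal X^R-\mathcal Y^R\|_h\le2R\delta\varrho\sqrt\zeta\,e^{3\varrho R\delta}\le1\qquad\text{whenever }R\delta\le\tau_2.\tag{25}$$

**Growth.** Let $\lambda_R=\lambda(\mathcal Y^R)$, with $\lambda_0=1$, and let $R_1=\lfloor\tau_1/\delta\rfloor+1$. Keeping only the products whose factors are all of the first kind in (24), we obtain

$$\lambda_R\ge(1-\delta)^R\ge e^{-2\tau_1}\qquad\text{for }R<R_1.\tag{26}$$

For $R\ge R_1$, classify the other products by the number $r$ of factors of the first kind that act before the first factor of the second kind. The products in class $r$ include

$$\delta(1-\delta)^r\,Y\,\Pi_{c'}KE_w\Pi_c,\qquad c'\ne c,\quad|w|=rt_1,$$

where $Y$ runs through the members of $\mathcal Y^{R-1-r}$. Note that $\sum_{c'\ne c}h(\Pi_{c'}u)=h((I-\Pi_c)u)$. Hence (23), applied with $t\omega=r\delta$, gives

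$$\lambda_R\ge\sum_{r:\ \tau_0\le r\delta\le\tau_1}a_r\,\lambda_{R-1-r},\qquad a_r=(1-\varepsilon)^4\,\delta(1-\delta)^r\,\Omega(r\delta).$$

As $\omega\to0$, the sum of these $a_r$ tends to the left side of (20). It therefore exceeds $\theta_1$ for small $\omega$. Every index $R-1-r$ that occurs is at least $R-R_1$. Starting from (26), induction on $R$ gives

$$\lambda_R\ge e^{-2\tau_1}\theta_1^{\lfloor R/R_1\rfloor}.$$

Take $R=k_0R_1$. Then $\lambda_R\ge3$ and $R\delta\le\tau_2$, so (25) gives $\lambda(\mathcal X^R)\ge2$. The family $\mathcal X^R$ is realizable and $h$ is a norm. Lemma 2.3 completes the proof. □

With $B_\ell=I$, the quantity (6) for this system is exactly $\theta\gamma_0(\omega)$. Corollary 4.2(b) and Theorem 5.3 therefore establish the asymptotic threshold (7). The condition numbers of the matrices in Theorem 5.3 tend to $1$ as $\omega\to0$. The exponent in (7) is determined by the number of processors sharing a variable, and the rest of the overlap pattern enters only through the factor $f^{-1/2}$.

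We close with the limits of these results. The borderline case $\rho(W)=1$ is not treated, and (7) is shown to be sharp only as $\omega\to0$. The delays in Theorem 5.3 are bounded, but the bound produced by the proof is very large. All our divergent schedules read old vectors out of order, as the model of [3] permits. We do not determine the thresholds when each processor must read the vectors of the others in the order in which they were produced. Nor do we claim these results for the second asynchronous model [3, (29)], in which each new result is blended into a single shared vector.

## References

1. Avron, H., Druinsky, A., Gupta, A. (2015): Revisiting asynchronous linear solvers: provable convergence rate through randomization. Journal of the ACM **62**(6), Article 51
2. Bahi, J., Miellou, J.-C., Rhofir, K. (1997): Asynchronous multisplitting methods for nonlinear fixed point problems. Numerical Algorithms **15**, 315–345
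3. Bai, Z.-Z., Migallón, V., Penadés, J., Szyld, D.B. (1999): Block and asynchronous two-stage methods for mildly nonlinear systems. Numerische Mathematik **82**, 1–20
4. Berman, A., Plemmons, R.J. (1994): Nonnegative Matrices in the Mathematical Sciences. SIAM, Philadelphia
5. Bertsekas, D.P., Tsitsiklis, J.N. (1989): Parallel and Distributed Computation. Prentice-Hall, Englewood Cliffs, New Jersey
6. Carson, E., Ma, Y. (2026): Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: a unified convergence-rate analysis. arXiv:2609.15605
7. Chazan, D., Miranker, W. (1969): Chaotic relaxation. Linear Algebra and its Applications **2**, 199–222
8. Chow, E., Frommer, A., Szyld, D.B. (2020): Asynchronous Richardson iterations. arXiv:2009.02015
9. Figiel, T., Lindenstrauss, J., Milman, V.D. (1977): The dimension of almost spherical sections of convex bodies. Acta Mathematica **139**, 53–94
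10. Frommer, A., Schwandt, H., Szyld, D.B. (1997): Asynchronous weighted additive Schwarz methods. Electronic Transactions on Numerical Analysis **5**, 48–61
11. Frommer, A., Szyld, D.B. (2000): On asynchronous iterations. Journal of Computational and Applied Mathematics **123**, 201–216
12. Hoeffding, W. (1963): Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association **58**, 13–30
13. Maassen, H., Kümmerer, B. (2006): Purification of quantum trajectories. In: Dynamics & Stochastics, IMS Lecture Notes Monograph Series **48**, pp. 252–261
14. Milman, V.D., Schechtman, G. (1986): Asymptotic Theory of Finite Dimensional Normed Spaces. Lecture Notes in Mathematics **1200**, Springer, Berlin
15. O'Leary, D.P., White, R.E. (1985): Multi-splittings of matrices and parallel solution of linear systems. SIAM Journal on Algebraic and Discrete Methods **6**, 630–640
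16. Protasov, V.Yu. (1997): The generalized joint spectral radius. A geometric approach. Izvestiya: Mathematics **61**, 995–1030
17. Strikwerda, J.C. (1997): A convergence theorem for chaotic asynchronous relaxation. Linear Algebra and its Applications **253**, 15–24
18. Su, Y., Bhaya, A., Kaszkurewicz, E., Kozyakin, V.S. (1998): Further results on convergence of asynchronous linear iterations. Linear Algebra and its Applications **281**, 11–24
19. Yagli, S., Altuğ, Y., Verdú, S. (2018): Minimax Rényi redundancy. IEEE Transactions on Information Theory **64**, 3715–3733; arXiv:1701.01103
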